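# OMP AND THE LAPLACE DICTIONARY: HOW LONG CAN RECOVERY BE DELAYED?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

With the continuous Laplace dictionary on $\mathbb R^D$, orthogonal matching pursuit (OMP) never leaves the Cartesian grid spanned by the support of a noiseless $k$-sparse signal. It therefore recovers the signal in $k$ steps when $D=1$, and in at most $k^D$ steps in general. We show that, without a separation assumption, the exponent $D$ cannot be lowered. We construct positive combinations of atoms on which OMP selects *every* point of the grid. This forces $\lceil k/D\rceil^D$ steps, and $2^{k-1}$ steps when $D\ge k-1$. Long delays also occur at bounded sparsity: some signed combination of five atoms requires $2^{\sqrt{(D-1)/2}}$ steps, and a bound independent of $D$ exists only for $k\le2$. The results concern exact recovery with exact atom selection, and hold for every tie-breaking rule.

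**Index Terms**— Orthogonal matching pursuit, continuous dictionaries, delayed recovery, lower bounds.

## 1. INTRODUCTION

A sparse model describes an observation $\mathbf y$ in a Hilbert space by a short expansion

$$\mathbf y=\sum_{\ell=1}^k c_\ell\,\mathbf a(\theta_\ell^\star),\qquad c_\ell\neq0. \tag{1}$$

In a continuous dictionary, the atoms $\mathbf a(\theta)$ are indexed by $\theta\in\mathbb R^D$. OMP [3] looks for the support $\mathcal S^\star=\{\theta_\ell^\star\}_{\ell=1}^k$ by selecting one parameter per step.

Tropp's exact recovery condition [4] characterizes the supports on which OMP makes no wrong selection. A wrong selection need not be fatal, since the least-squares update gives it a zero coefficient once $\mathcal S^\star$ has been found. For finite dictionaries with a suitable restricted isometry property, $O(k)$ steps suffice [5, 6]. At the other extreme, dictionaries can be designed to mislead greedy methods [7, 8].

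Elvira, Gribonval, Soussen and Herzet [1] found a continuous dictionary that is well suited to OMP, the Laplace dictionary. For $D=1$, it allows $k$-step recovery of every support. For $D\ge2$ they show that the first selection can be wrong, but that all selections lie in a grid $\Gamma(\mathcal S^\star)$ of at most $k^D$ points. In [2], they extend the one-dimensional theorem to kernels built on completely monotone functions. They also prove *delayed recovery* within $k^D$ steps, under a hypothesis that the Laplace kernel satisfies. We know of no earlier lower bound for this dictionary that is superlinear in $k$, or that is unbounded in $D$ for fixed $k$.

Here we show that OMP can select the whole grid, so that $k^D$ is the correct order in every fixed dimension. We then show that five atoms can cause a delay superpolynomial in $D$, and three atoms an unbounded one. The first construction is recursive, in the spirit of the Klee–Minty cube [9] and of the exponential example for Wolfe's method [10]. The second uses the relation between sensitivity and polynomial degree due to Nisan and Szegedy [11].

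Section 2 fixes the setting, Section 3 states the results, and Section 4 illustrates them. Complete proofs are in Appendix A.

## 2. THE LAPLACE DICTIONARY AND DELAYED RECOVERY

### 2.1. The Laplace dictionary

The atoms of [1] are tensor products of one-sided exponentials in $L_2(\mathbb R^D)$. Their kernel is

$$\kappa(\theta,\theta')=\langle\mathbf a(\theta),\mathbf a(\theta')\rangle=e^{-\lambda\|\theta-\theta'\|_1}. \tag{2}$$

After rescaling the parameters, we take $\lambda=1$. We use the same symbols in all dimensions, so that $\mathbf a(x,t)=\mathbf a(x)\otimes\mathbf a(t)$. Distinct atoms are linearly independent, because the kernel has a positive Fourier transform.

A *grid* is a Cartesian product of finite subsets of $\mathbb R$. We write $\Gamma(\mathcal S)$ for the smallest grid containing $\mathcal S$.

### 2.2. Delayed recovery

For a finite set $T$, let $P_T$ be the orthogonal projector onto the span of $\{\mathbf a(\theta)\}_{\theta\in T}$. The residual and its correlation function are

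$$\mathbf r_T=\mathbf y-P_T\mathbf y,\qquad f_T(\theta)=\langle\mathbf a(\theta),\mathbf r_T\rangle .$$

OMP starts from $T=\emptyset$. While $\mathbf r_T\neq0$, it adds to $T$ a maximizer of $|f_T|$ over $\mathbb R^D$. A *run* is any sequence of selections obtained in this way. Note that $f_T$ vanishes on $T$, and that a run stops exactly when $\mathcal S^\star\subseteq T$.

We need two basic facts. The first is from [1], and the second is a direct instance of Tropp's condition.

**Lemma 1.** *(a) If $\mathbf r\ne0$ is a combination of atoms with parameters in a grid, then all maximizers of $|\langle\mathbf a(\cdot),\mathbf r\rangle|$ lie in that grid. (b) Every combination of two atoms is recovered in two steps.*

Let $N(k,D)$ be the largest length of a run, over all combinations of at most $k$ atoms in dimension $D$. Lemma 1 gives $N(k,1)=k$, $N(2,D)=2$ and $N(k,D)\le k^D$.

## 3. LOWER BOUNDS FOR DELAYED RECOVERY

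All statements in this section refer to the dictionary (2).

### 3.1. OMP can select the whole grid

**Theorem 1.** *Let $n_1,\dots,n_D\ge1$ and $k=1+\sum_d(n_d-1)$. There is a combination of $k$ atoms with positive coefficients such that $\Gamma(\mathcal S^\star)$ has size $n_1\times\dots\times n_D$ and every run of OMP selects all points of $\Gamma(\mathcal S^\star)$.*

The support consists of the origin and $n_d-1$ points on the $d$th axis. Taking $n_d=\lceil k/D\rceil$, or $n_d\in\{1,2\}$, gives the following bounds.

**Corollary 1.** *For all $k,D\ge1$,*

$$\lceil k/D\rceil^D\le N(k,D)\le k^D\qquad\text{and}\qquad N(k,D)\ge2^{\min(k-1,D)} .$$

Thus $N(k,D)=\Theta(k^D)$ for fixed $D$. The bound of [2] can be improved at most by a factor depending on $D$, even for positive signals.

### 3.2. Signals with a bounded number of atoms

In Theorem 1, each dimension that is used costs at least one atom. One might therefore hope for a bound polynomial in $D$ when $k$ is fixed. No such bound exists.

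**Theorem 2.** *For every $D\ge2$, there is a signed combination of five atoms on which every run of OMP takes at least $2^{\sqrt{(D-1)/2}}$ steps.*

Four of the atoms lead OMP to select $D-1$ neighbors of the fifth, in different coordinate directions. The correlation function vanishes at these neighbors from then on. We show that it cannot peak at the fifth atom until the residual involves a very large number of atoms.

The last result identifies the sparsity at which the dimension starts to matter.

**Theorem 3.** *For every $D\ge3$, there is a signed combination of three atoms on which the first $D$ selections of every run lie outside $\mathcal S^\star$. Hence $N(3,D)\ge D+3$, and $\sup_DN(k,D)$ is finite if and only if $k\le2$.*

## 4. ILLUSTRATION

**From a square to a cube.** Let $\mathbf y=M\mathbf a(0,0)+\mathbf a(\Delta,0)+\mathbf a(0,\Delta)$ with $M$ large, and put $\rho=e^{-\Delta}$. OMP first selects the origin. The correlation is then $1-\rho^2$ at the two remaining support points, and $2\rho(1-\rho^2)$ at $(\Delta,\Delta)$. For $\Delta<\log2$, all four corners are therefore selected.

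The proof of Theorem 1 repeats this effect. It adds a heavy atom very close to the origin, which pulls the existing run slightly off its hyperplane. OMP misses the true atoms in that hyperplane, and must go through the hyperplane again to find them. For $n_d=2$, with vertices written in binary, the construction gives

$$00,\,11,\,01,\,10\qquad\text{and then}\qquad 000,\,111,\,011,\,101,\ \ 001,\,110,\,010,\,100 .$$

**Discussion.** Our supports have small gaps at very different scales. Some lack of separation is necessary, since gaps larger than $\log(2k-1)$ between distinct coordinate values ensure $k$-step recovery [1, Th. 2]. Our bounds concern exact recovery, and the residual may be small long before the run ends. They also hold for discrete OMP on any finite subdictionary whose parameters include $\Gamma(\mathcal S^\star)$, because the runs are the same.

## 5. CONCLUSION

For the Laplace dictionary, the worst-case number of OMP steps has order $k^D$ in each fixed dimension. It is at least exponential in $k$ when $D\ge k-1$, and superpolynomial in $D$ when $k\ge5$. We have not determined the best constant in front of $k^D$, nor whether a fixed number of atoms can force $2^{\Omega(D)}$ steps.

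## A. PROOFS

### A.1. Preliminaries

*Proof of Lemma 1.* (a) The function $f=\langle\mathbf a(\cdot),\mathbf r\rangle$ is continuous, nonzero and vanishes at infinity. If $\theta[d]$ is not a grid value, then $\partial_d^2f=f$ near $\theta$. So $|f|$ has no nonzero local maximum at $\theta$.

(b) Let $\theta\notin\{\theta_1^\star,\theta_2^\star\}$, $\kappa_i=\kappa(\theta,\theta_i^\star)$ and $\kappa_0=\kappa(\theta_1^\star,\theta_2^\star)$. For $\mathbf r$ in the span of the two atoms,

$$f(\theta)=\frac{\kappa_1-\kappa_0\kappa_2}{1-\kappa_0^2}f(\theta_1^\star)+\frac{\kappa_2-\kappa_0\kappa_1}{1-\kappa_0^2}f(\theta_2^\star).$$

The weights are nonnegative by the triangle inequality. Their sum $(\kappa_1+\kappa_2)/(1+\kappa_0)$ is less than $1$, since $\kappa_1+\kappa_2<1+\kappa_1\kappa_2\le1+\kappa_0$. So $\theta$ is never selected. ∎

By Lemma 1(a), we may maximize over any grid containing the support and the initial set $T$. We will repeatedly use the following observation.

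**(P)** *If functions on a finite set converge to $F\not\equiv0$, then eventually every maximizer of their absolute value maximizes $|F|$, and the signs agree there.*

Each application involves finitely many sets $T$, so "eventually" is uniform over all runs. A first consequence of (P) and Lemma 1 is the next lemma, obtained by dividing the signal by $M$.

**Lemma 2.** *Let $S_0$ have one or two points, and let $\mathbf y'$ be a finite combination of atoms. For large $M$, every run on $M\sum_{\theta\in S_0}\mathbf a(\theta)+\mathbf y'$ begins by selecting $S_0$, with a positive correlation at the first step. It then continues as a run on $\mathbf y'$ started from $T=S_0$.*

### A.2. Proof of Theorem 1

A *cross* is a positive combination, possibly empty, of atoms on the open positive coordinate half-axes. Its grid is the one spanned by its support and the origin. A cross is *slow* if every run on it started from $T=\{0\}$ exhausts its grid, and makes each selection $\theta$ with $f_T(\theta)>0$. The empty cross is slow, including in dimension $0$, where the Hilbert space is $\mathbb R$.

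**Lemma 3.** *Let $\mathbf z$ be a slow cross in $\mathbb R^{D-1}$ with grid $X$. Suppose that*

$$\mathbf y=\mathbf z\otimes\mathbf a(0)+\sum_{t\in Y\setminus\{0\}}c_t\,\mathbf a(0,t)$$

*is a slow cross in $\mathbb R^D$ with grid $\Gamma=X\times Y$. If $\gamma$ is large enough, and then $\varepsilon>0$ is small enough, $\mathbf y^\varepsilon=\mathbf y+\gamma\,\mathbf a(0,\varepsilon)$ is a slow cross.*

*Proof.* The new grid is $\Gamma_\varepsilon=X\times(Y\cup\{\varepsilon\})$. We identify these grids for different small $\varepsilon$. Let $\pi:\Gamma_\varepsilon\to\Gamma$ send $(x,\varepsilon)$ to $(x,0)$ and fix the other points. A superscript $\varepsilon$ refers to the signal $\mathbf y^\varepsilon$.

Put $\mathbf d=\mathbf a(\varepsilon)-\mathbf a(0)$, $\mathbf d(x)=\mathbf a(x)\otimes\mathbf d$ and $\eta=2(1-e^{-\varepsilon})$. The kernel is 1-Lipschitz in each coordinate, and $\varepsilon\le\eta$ for $\varepsilon\le1$. Hence

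$$\langle\mathbf d(x),\mathbf d(x')\rangle=\eta\,\kappa(x,x'),\qquad|\langle\mathbf d(x),\mathbf a(\theta)\rangle|\le\eta\quad(\theta\in\mathbb R^D). \tag{3}$$

Let $B$ bound the $\ell_1$ norm of the coefficients of $P_V\mathbf y$ for all $V\subseteq\Gamma$, including $V=\Gamma$. Fix $\gamma$ such that $\gamma\min_{x\in X}\kappa(x,0)>2B+1$. By Lemma 2, we may also require that every run on

$$\mathbf w=\mathbf z-\gamma\,\mathbf a(0)$$

first selects $0$, with negative correlation.

*First pass.* Let $T\subseteq\Gamma_\varepsilon$ contain the origin, with $\pi$ injective on $T$. Since $\mathbf a(0,0)$ lies in the range of $P_T$,

$$\mathbf r_T^\varepsilon=(I-P_T)(\mathbf y+\gamma\mathbf d(0))=\mathbf y+\gamma\mathbf d(0)-\sum_{\theta\in T}\hat c_\theta\mathbf a(\theta).$$

As $\varepsilon\to0$, the Gram matrix of $T$ tends to the invertible Gram matrix of $\pi T$, and $\mathbf d(0)\to0$. So $\hat c$ tends to the coefficient vector of $P_{\pi T}\mathbf y$, and $f_T^\varepsilon\to f_{\pi T}\circ\pi$ on the grid. For small $\varepsilon$ and all $x\in X$, (3) gives

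$$f_T^\varepsilon(x,\varepsilon)-f_T^\varepsilon(x,0)=\langle\mathbf d(x),\mathbf r_T^\varepsilon\rangle\ge\eta\,(\gamma\kappa(x,0)-2B-1)>0. \tag{4}$$

Consider a run on $\mathbf y^\varepsilon$ started from the origin. Suppose that its selections so far project under $\pi$ to the beginning of a run on $\mathbf y$, and that $\pi T\ne\Gamma$. Since $\mathbf y$ is slow, $f_{\pi T}$ is nonzero, and is positive at every maximizer of its absolute value. By (P), the next selection projects to such a maximizer and has positive correlation. In particular, $\pi$ remains injective on $T$. By (4), the selection is not of the form $(x,0)$.

By induction, the run makes only positive selections until it reaches a set $T_1$ that $\pi$ maps bijectively onto $\Gamma$. The points of $\Gamma_\varepsilon\setminus T_1$ are

$$\iota(0)=(0,\varepsilon)\qquad\text{and}\qquad\iota(x)=(x,0)\quad(x\in X\setminus\{0\}).$$

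*Second pass.* Let $T=T_1\cup\iota(U)$ with $U\subseteq X$, and put $\mathbf s=\mathbf w-P_U\mathbf w$. The range of $P_T$ has the basis

$$\{\mathbf a(\theta)\}_{\theta\in T_1}\cup\{\eta^{-1/2}\mathbf d(x)\}_{x\in U}. \tag{5}$$

This range contains both $(P_U\mathbf w)\otimes\mathbf d$ and

$$\mathbf y^\varepsilon+\mathbf w\otimes\mathbf d=\mathbf z\otimes\mathbf a(\varepsilon)+\sum_{t\in Y\setminus\{0\}}c_t\mathbf a(0,t)+\gamma\mathbf a(0,0).$$

Therefore $\mathbf r^\varepsilon_T=-(I-P_T)(\mathbf s\otimes\mathbf d)$.

By (3), the Gram matrix of (5) tends to an invertible block-diagonal matrix. The inner products of $\mathbf s\otimes\mathbf d$ with the first group in (5) are $O(\eta)$, and those with the second group are zero. Thus $\|P_T(\mathbf s\otimes\mathbf d)\|=O(\eta)$, and

$$\langle\mathbf d(x),\mathbf r_T^\varepsilon\rangle=-\eta\langle\mathbf a(x),\mathbf s\rangle+O(\eta^{3/2}).$$

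Since $f^\varepsilon_T$ vanishes on $T_1$, it follows that

$$\eta^{-1}f_T^\varepsilon(\iota(x))\longrightarrow\begin{cases}-\langle\mathbf a(0),\mathbf s\rangle,&x=0,\\ \phantom{-}\langle\mathbf a(x),\mathbf s\rangle,&x\ne0.\end{cases} \tag{6}$$

By (P), as long as $\mathbf s\neq0$, the selections are the images under $\iota$ of a run on $\mathbf w$. That run first selects $0$ with negative correlation. It then continues as a run on the slow cross $\mathbf z$, so it exhausts $X$ with positive correlations. By (6), the second pass exhausts $\Gamma_\varepsilon$, and all its correlations are positive. ∎

If $\mathbf z$ is a slow cross, so is $\mathbf z\otimes\mathbf a(0)$, because the two grids have the same Gram matrix. Applying Lemma 3 to it $n_D-1$ times gives a slow cross whose grid has $n_D$ values in the last coordinate. Induction on $D$ gives a slow cross of size $n_1\times\dots\times n_D$. Adding $M\mathbf a(0)$ with $M$ large and using Lemma 2 proves Theorem 1. ∎

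### A.3. Proof of Theorem 2

We first show that a sharp peak needs many atoms. The proof combines a standard halving argument (see, e.g., [12]) with the argument of [11]. It uses Markov's inequality: a real polynomial $\psi$ of degree at most $r$ satisfies $\max_{[0,1]}|\psi'|\le2r^2\max_{[0,1]}|\psi|$.

**Lemma 4.** *Fix $m\ge1$. The following holds for all small enough $\varepsilon>0$. Suppose that*

$$g(x)=\sum_{v\in\{0,1\}^m}\mu_v\,e^{-\varepsilon\|x-v\|_1}$$

*satisfies $|g|\le1$ on $\{0,1\}^m$, $g(0)=1$, and $g(e_i)=0$ for all $i$. Then $\mu$ has at least $2^{\sqrt{m/2}}$ nonzero entries.*

*Proof.* Let $r$ be the largest integer strictly below $\sqrt{m/2}$. If the conclusion fails, $\mu$ has fewer than $2^{r+1}$ nonzero entries.

Put $\chi_I(x)=(-1)^{\sum_{i\in I}x[i]}$, $\hat\mu(I)=\sum_v\mu_v\chi_I(v)$ and $\rho=\tanh(\varepsilon/2)$. Expanding the kernel coordinate by coordinate, and absorbing a positive constant into $\mu$, gives

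$$g=\sum_I\rho^{|I|}\hat\mu(I)\chi_I .$$

Starting from the support of $\mu$, repeatedly fix a nonconstant coordinate to its less frequent value. Each step at least halves the remaining set, so at most $r$ steps isolate one point. The indicator of the resulting subcube is a combination of the $\chi_I$ with $|I|\le r$. Hence the corresponding $\hat\mu(I)$ do not all vanish. By compactness, there is $c_m>0$, depending only on $m$, with

$$\max_{|I|\le r}|\hat\mu(I)|\ge c_m\|\mu\|_1 .$$

The Fourier coefficients of $g$ have modulus at most $1$, so $c_m\rho^r\|\mu\|_1\le1$. Let $h$ be the part of the expansion of $g$ with $|I|\le r$. Then

$$|g-h|\le2^m\rho^{r+1}\|\mu\|_1\le\tau:=2^m\rho/c_m .$$

Let $\psi(s)$ be the mean of $h$ when the coordinates are independent Bernoulli variables with parameter $s$. It is a polynomial of degree at most $r$, bounded by $1+\tau$ on $[0,1]$. Moreover $\psi'(0)=\sum_i(h(e_i)-h(0))$. Markov's inequality gives $m(1-2\tau)\le2r^2(1+\tau)$. This is false for small $\varepsilon$, because $2r^2<m$. ∎

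*The signal.* Let $m=D-1$. We may assume $m\ge2$, since every run takes at least five steps. Number the coordinates $0,\dots,m$. For small $\delta>0$, put $b_i=\delta^{2i}$ and $c=\delta b_m$, and define

$$u_i^-=e_i,\qquad u_i^+=(1+2b_i)e_i\qquad(1\le i\le m),$$

$$q^\pm=\sum_{i=1}^m u_i^\pm,\qquad o=\delta e_0,\qquad p=(\delta+\delta^{-1})e_0+\sum_{i=1}^m(1+b_i)e_i .$$

The signal is

$$\mathbf y=M\big(\mathbf a(\varepsilon o)+\mathbf a(\varepsilon p)\big)+\mathbf a(\varepsilon q^+)-\mathbf a(\varepsilon q^-)+c\,\mathbf a(0). \tag{7}$$

Its grid is $\varepsilon\Lambda$, where $\Lambda=\{0,\delta,\delta+\delta^{-1}\}\times\prod_{i=1}^m\{0,1,1+b_i,1+2b_i\}$.

**Lemma 5.** *Take $\delta$ small, then $\varepsilon$ small, then $M$ large. Every run on (7) selects $\varepsilon o$ and $\varepsilon p$, followed by $\varepsilon u_1^+,\varepsilon u_1^-,\dots,\varepsilon u_m^+,\varepsilon u_m^-$.*

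*Proof.* Lemma 2 gives the first two selections, after which $M$ plays no role. Let $T$ consist of $o$, $p$ and a proper initial segment of $u_1^+,u_1^-,\dots,u_m^+,u_m^-$. Write

$$\mathbf r_{\varepsilon T}=\sum_{v\in T\cup\{0,q^+,q^-\}}\alpha_v\mathbf a(\varepsilon v),\qquad\alpha_0=c,\quad\alpha_{q^\pm}=\pm1 .$$

*The limit $\varepsilon\to0$.* With $\omega=\varepsilon^{-1}\sum_v\alpha_v$, we have

$$\varepsilon^{-1}f_{\varepsilon T}(\varepsilon\vartheta)=\omega-\sum_v\alpha_v\frac{1-e^{-\varepsilon\|\vartheta-v\|_1}}{\varepsilon}.$$

The vanishing of this function on $T$, together with $\sum_v\alpha_v=\varepsilon\omega$, is a square linear system in $\omega$ and $(\alpha_v)_{v\in T}$. Its coefficients extend continuously to $\varepsilon=0$. Using $|s-t|=s+t-2\min(s,t)$ and setting $2\beta=\omega-\sum_v\alpha_v\|v\|_1$, the limit system becomes

$$\sum_v\alpha_v=0,\qquad F=0\ \text{ on }T, \tag{8}$$

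where

$$F(\vartheta)=\beta+\sum_{d=0}^mF_d(\vartheta[d]),\qquad F_d(t)=\sum_v\alpha_v\min(t,v[d]).$$

This system is invertible. Indeed, a solution of the homogeneous system satisfies

$$0=\sum_{v\in T}\alpha_vF(v)=\sum_d\int_0^\infty\Big(\sum_{v\in T:\,v[d]>t}\alpha_v\Big)^2dt .$$

Each point of $T$ has, in some coordinate, a positive value shared by no other point of $T$. So all $\alpha_v$ vanish, and then $\beta=0$.

It follows that $f_{\varepsilon T}(\varepsilon\vartheta)/(2\varepsilon)\to F(\vartheta)$, with $F$ given by the solution of (8). By (P), it suffices to show that the next listed point is the only maximizer of $|F|$ on $\Lambda$.

*The values of $F$.* Put $\nu=-\alpha_p$. Each $F_d$ vanishes at $0$ and has slope $\sum_{v[d]>t}\alpha_v$ at $t$. From $F(o)=0$ we get

$$F_0(\delta)=-\beta,\qquad F_0(\delta+\delta^{-1})=-\beta-\nu/\delta,\qquad\alpha_o=\nu-\beta/\delta .$$

For $i\ge1$, the values depend on which of $u_i^\pm$ lie in $T$:

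| In $T$ | $F_i(1)$ | $F_i(1+b_i)$ | $F_i(1+2b_i)$ |
|---|---|---|---|
| neither | $-\nu$ | $-\nu+(1-\nu)b_i$ | $-\nu+(2-\nu)b_i$ |
| only $u_i^+$, with weight $\alpha$ | $\alpha-\nu$ | $-\beta-(1+\alpha)b_i$ | $-\beta$ |
| both | $-\beta$ | $-\beta-\nu b_i/2$ | $-\beta$ |

In the last row, the two weights sum to $\nu-\beta$. In the middle row, integrating the slopes from $0$ to $1+2b_i$ gives

$$(1+2b_i)\alpha=-2b_i-\beta+(1+b_i)\nu. \tag{9}$$

Below, the constants in $O(\cdot)$ depend only on $m$.

*Case 1: the next point is $u_j^+$.* The equations $\sum_v\alpha_v=0$ and $F(p)=0$ read

$$(\delta^{-1}+j-1)\beta=c+(j-1)\nu,\qquad(\delta^{-1}+O(1))\nu+(j-1)\beta=\sum_{i\ge j}b_i .$$

They give $\nu=(1+O(\delta))\delta b_j$ and $\beta=O(\delta^2b_j)$. The first equation then gives $\beta>0$.

For $d\ne j$, $F_d$ is negative at all nonzero grid values; for $d>j$ this uses $b_d\le\delta^2b_j$. All these values are $O(\delta b_j)$, except $F_0(\delta+\delta^{-1})=-(1+O(\delta))b_j$. The three values of $F_j$ in the table are $0$, $b_j$ and $2b_j$, up to $O(\delta b_j)$.

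Hence $\max F=(2+O(\delta))b_j$ is attained only at $u_j^+$, while $\min F=-(1+O(\delta))b_j$.

*Case 2: the next point is $u_j^-$.* The same two equations now read

$$(\delta^{-1}+j-1)\beta=c+(j-1)\nu+\alpha,$$

$$(\delta^{-1}+O(1))\nu+j\beta=-(1+\alpha)b_j+\sum_{i>j}b_i .$$

Set $\tilde\alpha=\alpha/b_j$, $\tilde\beta=\beta/(\delta b_j)$ and $\tilde\nu=\nu/(\delta b_j)$. After division by $b_j$, these equations and (9) are an $O(\delta)$ perturbation of the system $\tilde\beta=\tilde\alpha$, $\tilde\nu=-1$, $\tilde\alpha=-2$. In particular, $\beta<0$ and $\nu<0$.

For $d\neq j$, $F_d$ is therefore positive at all nonzero grid values. All these values are $O(\delta b_j)$, except $F_0(\delta+\delta^{-1})=(1+O(\delta))b_j$. The three values of $F_j$ are $-2b_j$, $-b_j$ and $0$, up to $O(\delta b_j)$.

Hence $\min F=-(2+O(\delta))b_j$ is attained only at $u_j^-$, while $\max F=(1+O(\delta))b_j$. ∎

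*End of the proof of Theorem 2.* Choose $\varepsilon$ small enough for both Lemmas 4 and 5, and consider a run of length $L$. The origin is in the support, so it is selected at some step. Let $T$ be the set selected before that step. By Lemma 5, $T$ contains $\varepsilon e_1,\dots,\varepsilon e_m$. Therefore

$$g(x)=f_T(0,\varepsilon x)/f_T(0),\qquad x\in\{0,1\}^m,$$

satisfies $|g|\le1$, $g(0)=1$ and $g(e_i)=0$.

The residual $\mathbf r_T$ involves only the parameters in $T\cup\mathcal S^\star$. There are at most $L$ of them, since all are selected during the run. For $v\in\Lambda$, define $\bar v\in\{0,1\}^m$ by $\bar v[i]=\min(v[i],1)$. The difference $\|(0,x)-v\|_1-\|x-\bar v\|_1$ does not depend on $x\in\{0,1\}^m$. So $g$ has the form required in Lemma 4, with at most $L$ nonzero coefficients. Thus $L\ge2^{\sqrt{m/2}}$. ∎

### A.4. Proof of Theorem 3

*The signal.* Let $m=D-2$, and let $\phi_0=0,\phi_1=1,\phi_2=1,\dots$ be the Fibonacci numbers. Put $s_1=1$ and $s_j=(-1)^j$ for $j\ge2$, and define

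$$E_j=\tfrac12+\sum_{i<j}\phi_i^2=\tfrac12+\phi_{j-1}\phi_j,\qquad h_j=\phi_j/E_j .$$

Since $1/h_j=\phi_{j-1}+1/(2\phi_j)$, the $h_j$ decrease strictly along indices with the same sign $s_j$. Choose $h_j'>h_j$ such that $h_j'<h_i$ whenever $i<j$ and $s_i=s_j$. In this subsection, $b_j=1+\mu h_j'$. We first fix $\mu>0$ small, depending on $m$, and then let $\varepsilon\to0$.

The grid consists of the points

$$\theta=\big(2\varepsilon x,\ \varepsilon w,\ (\varepsilon z_i+\varepsilon^2b_i\zeta_i)_{i=1}^m\big),\qquad x,w,z_i,\zeta_i\in\{0,1\},\quad\zeta_i\le z_i .$$

Put $Z=\sum_iz_i$, and let $[\theta,\theta']=2xx'+ww'+\sum_iz_iz_i'$ be an inner product on the vectors $(x,w,z)$. On the grid,

$$\kappa(\theta,\theta')=e^{-\|\theta\|_1-\|\theta'\|_1}K(\theta,\theta'),\qquad K(\theta,\theta')=\exp\Big(2\varepsilon[\theta,\theta']+2\varepsilon^2\sum_ib_i\zeta_i\zeta_i'\Big).$$

The three atoms are as follows.

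| | $(x,w)$ | $z$ | $\zeta_i=1$ when | $c_\ell\, e^{-\Vert\theta_\ell^\star\Vert_1}$ |
|---|---|---|---|---|
| $\theta_1^\star$ | $(1,0)$ | all $0$ | never | $1+\mu$ |
| $\theta_2^\star$ | $(0,0)$ | all $1$ | $s_i=1$ | $1+3\varepsilon$ |
| $\theta_3^\star$ | $(1,1)$ | all $1$ | $s_i=-1$ | $-1$ |

Let $G_T(\theta)=e^{\|\theta\|_1}f_T(\theta)$. Expanding the exponentials gives

$$G_\emptyset=1+3\varepsilon-2(\varepsilon+\varepsilon^2)w+\mu e^{4\varepsilon x}+2\varepsilon^2Q+O(\varepsilon^3),$$

$$Q=(3-4x-2w)Z-4xw+\sum_is_ib_i\zeta_i .$$

*The first two selections.* We have

$$f_\emptyset=1+\mu+\varepsilon\big(3-2w+4\mu x-(1+\mu)(2x+w+Z)\big)+O(\varepsilon^2),$$

so the origin is selected first.

Next, $f_{\{0\}}=2\varepsilon(2\mu x-w)+O(\varepsilon^2)$, which forces $(x,w)=(0,1)$. At such points,

$$-f_{\{0\}}=2\varepsilon-2\varepsilon^2\Big(2Z+\sum_is_ib_i\zeta_i\Big)+O(\varepsilon^3).$$

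Since $b_i<2$, the second selection $v_0$ has $(x,w)=(0,1)$ and $z=0$.

*The next $m$ selections.* We show by induction that they are points $v_1,\dots,v_m$, where $v_j$ has

- $(x,w)=(1,0)$ if $s_j=1$, and $(x,w)=(0,1)$ if $s_j=-1$;
- for $i<j$, $z_i=1$ exactly when $s_i\neq s_j$;
- $z_j=\zeta_j=1$, and $z_i=0$ for $i>j$.

The values of $\zeta_i$ for $i<j$ do not matter. None of the $D$ points $0,v_0,\dots,v_m$ is in the support, so this claim proves the theorem.

Let $U_j=x-\sum_{i<j}s_i\phi_iz_i$. We use the identities

$$\phi_1+\phi_3+\dots+\phi_{2l-1}=\phi_{2l},\qquad1+\phi_2+\phi_4+\dots+\phi_{2l}=\phi_{2l+1}.$$

They show that $s_jU_j$ has maximum $\phi_j$ and minimum $-\phi_{j-1}$. The maximum is attained exactly at the values of $x$ and $(z_i)_{i<j}$ listed for $v_j$. Consequently $U_j$ vanishes on $T=\{0,v_0,\dots,v_{j-1}\}$.

Suppose that this set $T$ has been selected. The atoms at $0$ and $v_0$ contribute an affine function of $w$ to $G_T$, so

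$$G_T=\varepsilon(\omega_0+\omega_1w)+\mu(e^{4\varepsilon x}-1)-\sum_{1\le i<j}\alpha_i\big(K(\cdot,v_i)-1\big)+2\varepsilon^2Q+O(\varepsilon^3).$$

After division by $\varepsilon$, the conditions $G_T=0$ on $T$ form a square system in $(\omega,\alpha)$ that is analytic in $\varepsilon$. It is invertible at $\varepsilon=0$, because the vectors $(x,w,z)$ of $v_0,\dots,v_{j-1}$ are linearly independent. Its solution at $\varepsilon=0$ is $\mu$ times a vector independent of $\mu$. Expanding to second order gives

$$f_T=2\varepsilon\mu L+2\varepsilon^2\big(Q+L'+\mu R-\mu(2x+w+Z)L\big)+O(\varepsilon^3). \tag{10}$$

The terms of (10) have the following properties.

- $L=[\,\cdot\,,n]$, where $n$ is the component of $\theta_1^\star$ orthogonal to $v_0,\dots,v_{j-1}$ for $[\cdot,\cdot]$. Counting dimensions gives $L=tU_j$ for some $t$, and $t\neq0$ because $U_j(\theta_1^\star)=1$. From $t=L(\theta_1^\star)=[n,n]=t^2E_j$ we get $L=U_j/E_j$.
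- $R$ is bounded uniformly in $\mu$, and does not depend on $(z_i,\zeta_i)_{i\ge j}$.
- $L'$ is a combination of $1$, $w$ and the $[\,\cdot\,,v_i]$ with $1\le i<j$. On $T$ we have $L'=-Q-\mu R$.

Since $Q(0)=Q(v_0)=0$, changing $w$ changes $L'$ by $O(\mu)$. For $j=2$ we also use $Q(v_1)=b_1-1=O(\mu)$, which gives $L'=O(\mu)$ everywhere.

For small $\varepsilon$, a maximizer of $|f_T|$ maximizes $|L|$. Among such points, it maximizes the second-order term of (10) multiplied by the sign of $L$. We determine its coordinates in three steps.

1. If $j\ne2$, then $\phi_j>\phi_{j-1}$. So $L$ has sign $s_j$, and $x$ and $(z_i)_{i<j}$ are as claimed. If $j=2$, then $L$ is positive at $(x,z_1)=(1,0)$ and equally negative at $(0,1)$. In the first case $Q$ takes the value $0$, whereas in the second $-Q\le-1+O(\mu)$. The first case wins, as claimed.

2. Switching $w$ to its claimed value increases $s_jQ$ by at least $2$. When $s_j=-1$, this uses $z_1=1$. The other second-order terms change by $O(\mu)$, so $w$ is as claimed.

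3. With these choices, each coordinate $i\ge j$ contributes
$$-(1+\mu h_j)z_i+s_is_j(1+\mu h_i')\zeta_i$$
to the bracket in (10) multiplied by $s_j$. By the choice of the $h_i'$, the unique maximum is at $z_j=\zeta_j=1$ for $i=j$, and at $z_i=0$ for $i>j$.

This completes the induction. The last assertion of the theorem follows from Lemma 1. ∎
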